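\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\core}{\operatorname{core}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Greedy Maximal Scheduling Is Backlog-Competitive\\ Exactly under Ordered Local Pooling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Greedy Maximal Scheduling (GMS) appeals to designers of heterogeneous half- and full-duplex (HD-FD) networks because it is simple and has short queues in simulations. Its analysis rests on Local Pooling, which is a condition for throughput. We characterize the networks in which, on every arrival sequence, the largest backlog of GMS is within a constant factor of that of the best clairvoyant schedule. We assume single-hop traffic, unit-rate links, and arbitrary fixed interference constraints, and our constants depend on the network. \emph{The necessary and sufficient condition is Ordered Local Pooling}: the weight vectors that certify Local Pooling must come from a single priority list. If it fails, then under every tie-breaking rule GMS has unbounded queues on some traffic that can be served with bounded queues. This already happens on the 7-cycle, where GMS is throughput-optimal. If it holds, GMS also has average queue length $O(1/\eps)$ under bounded random arrivals at load $1-\eps$. We verify the condition for every single-channel HD-FD cell, with arbitrary interference between users, for a multi-channel cell, and for every conflict graph whose complement is perfectly orderable, including all chordal graphs.
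\end{abstract}

\section{Introduction}\label{sec:intro}
Full-duplex (FD) radios allow an access point (AP) to serve an uplink (UL) and a downlink (DL) at once. In a network that also contains half-duplex (HD) users, the scheduler must then decide which links to combine. Maximum Weight Scheduling~\cite{te} does so with optimal throughput. Greedy Maximal Scheduling (GMS), which admits links in order of decreasing queue length, is a much simpler alternative.

Chen, Diakonikolas, Ghaderi, and Zussman~\cite{chen} proved that GMS is throughput-optimal in a collocated HD-FD network, and designed a distributed algorithm, H-GMS, to imitate it. One of their reasons for imitating GMS was its low delay. Their evidence for this comes from simulations, and their analytical results on delay are lower bounds. This leaves a basic question: \emph{in which networks is GMS guaranteed to keep queues short?} Two kinds of guarantee are available.

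\noindent\textbf{Throughput guarantees}~\cite{dw,jls,birand} cover all networks with Local Pooling. They are proved through fluid limits and do not compare the queues of GMS with those of a good schedule.

\noindent\textbf{Backlog guarantees}~\cite{chrobak,barnoy,kuszmaul} make this comparison on every sample path. For greedy rules they concern special constraints, such as a single collision domain or a pool of identical servers.

In this paper, we find the exact scope of the second kind of guarantee, for single-hop networks with unit-rate links and fixed interference constraints. Local Pooling asks each set of links to carry a weight vector under which all of its maximal schedules are equally good. The vectors of different sets may be unrelated. \emph{Ordered Local Pooling} asks for one list of vectors such that each set can use the first vector supported inside it.

Under this condition, the backlog of GMS is within a constant factor of the clairvoyant optimum on every arrival sequence. Without it, there is traffic with a bounded optimal backlog on which the backlog of GMS is unbounded. At load $1-\eps$, the worst-case ratio then grows at least as a power of $1/\eps$. The 7-cycle has Local Pooling and lacks the ordered property, so throughput optimality does not imply the backlog guarantee.

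Ordered Local Pooling also gives average queue length $O(1/\eps)$ for bounded random arrivals, which is the best possible order. It holds in the network of~\cite{chen}, in its extension where the AP may pair the UL and DL of different users, and in its multi-channel extension. In these cells, one bit of feedback per slot suffices for bounded arrivals. It also holds on large classes of conflict graphs.

Thus, \emph{our main contribution is a necessary and sufficient condition for GMS to have near-optimal backlog on all traffic}. Two limitations should be kept in mind. Our constants depend on the network and can be very large. Also, necessity concerns worst-case traffic, and we do not claim that the condition is necessary for $O(1/\eps)$ queues under i.i.d.\ arrivals.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:model} gives the model. The main result is stated in Section~\ref{sec:main} and proved in Sections~\ref{sec:upper} and~\ref{sec:lower}. Section~\ref{sec:avg} treats random arrivals, Section~\ref{sec:nets} treats specific networks, and Section~\ref{sec:concl} concludes.

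\section{Related Work}\label{sec:related}
Dimakis and Walrand~\cite{dw} introduced Local Pooling and showed that it makes GMS throughput-optimal. Joo, Lin, and Shroff~\cite{jls} expressed the worst-case throughput of GMS through a local pooling factor, and sharper stability regions appear in~\cite{lbx}. Many graph classes with Local Pooling were identified in~\cite{zbm,birand}. In particular, the throughput optimality of GMS on the conflict graphs of Section~\ref{sec:nets} follows from those papers. Delay bounds for arbitrary maximal schedules hold in a reduced rate region~\cite{neely}, and lower bounds for all policies are given in~\cite{gs,es}.

Closest to our question is the buffer minimization problem of Chrobak et al.~\cite{chrobak}. In a continuous-time model, every conflict graph admits \emph{some} online algorithm with a finite competitive ratio~\cite{chrobak,rote}. Logarithmic ratios are known for cliques~\cite{chrobak,barnoy} and for complete multipartite graphs~\cite{chrobak}, which include the conflict graphs of~\cite{chen}. Logarithmic backlog bounds are known for the multi-processor and matroid cup games~\cite{kuszmaul,imz}. We know of no earlier characterization of the networks on which GMS is competitive.

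Our proofs draw on several existing ideas. The upper bound extends the cup game technique of tracking averages of the fullest queues (see~\cite{kuszmaul}). Its Lyapunov function plays a role like that of the convex sets of Dupuis and Ishii~\cite{di}. Steering GMS through inefficient maximal schedules of one set of links is the method of~\cite{jls}. Our lower bound has to move between many sets, and its repeated contraction of cycles is similar in spirit to stabilization for distance automata~\cite{simon}.

\section{Model and Preliminaries}\label{sec:model}
\subsection{Network Model}
A \emph{network} consists of a set $V$ of $n$ links and a family $\cS$ of feasible subsets of $V$, called \emph{schedules}. The family contains all singletons and is closed under taking subsets. For a conflict graph, $\cS$ is the family of independent sets. Cumulative interference and multi-channel constraints also fit this model.

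A set $F$ \emph{blocks} a link $v$ if $F\cup\{v\}\notin\cS$. A \emph{base} of $T\subseteq V$ is a maximal feasible subset of $T$. We write $\one_F$ for the indicator vector of $F$, $\|q\|=\max_v|q_v|$, and $\|q\|_1=\sum_v|q_v|$. Inequalities, minima, and positive parts of vectors are coordinatewise. The capacity region is $\Lambda=\operatorname{conv}\{\one_J:J\in\cS\}$.

\subsection{Queues and Greedy Schedules}
In slot $t=0,1,\dots$, a schedule $X(t)$ of nonempty links is served and then $A(t)\in\mathbb{Z}_+^V$ packets arrive:
\[
Q(0)=0,\qquad Q(t+1)=Q(t)-\one_{X(t)}+A(t).
\]
GMS scans the nonempty links in nonincreasing order of queue length and accepts each link that is not blocked by those already accepted. Ties may be broken by any rule.

Call a schedule $X\subseteq\{v:q_v>0\}$ \emph{greedy for $q$} if every $v\notin X$ with $q_v>0$ is blocked by $\{u\in X:q_u\ge q_v\}$. The output of GMS is greedy for $Q(t)$. If $X$ is greedy for $q$ and $x>0$, then
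\begin{equation}\label{eq:base}
X\cap T\text{ is a base of }T=\{v:q_v\ge x\}.
\end{equation}

\subsection{Admissible Traffic and Competitiveness}
Write $A[r,s)=\sum_{t=r}^{s-1}A(t)$, and likewise for other sequences. For $B\ge0$ and $\eps\in[0,1)$, the sequence $A$ is \emph{$(B,\eps)$-admissible} if there are $\mu(t)\in(1-\eps)\Lambda$ such that
\[
A_v[r,s)\le\mu_v[r,s)+B\quad\text{for all $v$ and all $r\le s$}.
\]
Let $\OPT(A)$ be the least value of $\sup_t\|Q(t)\|$ over all sequences of schedules, chosen with full knowledge of $A$. If it is finite, then $A$ is $(\OPT(A),0)$-admissible, with the optimal schedules as $\mu$. GMS is \emph{competitive} on a network if there is a constant $C$ such that its queues satisfy $\sup_t\|Q(t)\|\le C\cdot\OPT(A)$ for every $A$.

\section{Ordered Local Pooling and Main Result}\label{sec:main}
For $\alpha\in\mathbb{R}_+^V$, let $\alpha(F)=\sum_{v\in F}\alpha_v$ and $\rho(\alpha)=\max_{J\in\cS}\alpha(J)$. A nonzero $\alpha$ \emph{pools} $T$ if $\supp\alpha\subseteq T$ and $\alpha(I)=\rho(\alpha)$ for every base $I$ of $T$. The network has (overall) Local Pooling if every nonempty $T\subseteq V$ is pooled by some vector~\cite{dw,birand}.

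\begin{definition}[Ordered Local Pooling]
A \emph{pooling list} is a sequence $\alpha_1,\dots,\alpha_m$ of nonzero vectors in $\mathbb{R}_+^V$ with the following property. For every nonempty $T\subseteq V$, some vector of the list is supported in $T$, and the first such vector pools $T$. A network has \emph{Ordered Local Pooling} if it has a pooling list.
\end{definition}

\begin{theorem}\label{thm:main}
GMS is competitive on a network if and only if the network has Ordered Local Pooling. More precisely, with constants that depend only on the network:
\begin{enumerate}
\item[(a)] If there is a pooling list, there is $C$ such that $\|Q(t)\|\le C(B+1)$ for all $t$, every tie-breaking rule, and every $(B,0)$-admissible sequence.
\item[(b)] If there is none, there are $B_0,c>0$ such that for every tie-breaking rule and every $B\ge B_0$, some $A$ with $\OPT(A)\le B$ gives $\sup_t\|Q(t)\|=\infty$. Moreover, for each $\eps\in(0,1)$, some $(B,\eps)$-admissible $A$ with $\OPT(A)\le B$ gives
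\[
\sup\nolimits_t\|Q(t)\|\ge cB\eps^{-c}.
\]
\end{enumerate}
\end{theorem}
The first sentence follows from (a) and (b), since $\OPT(A)\ge1$ unless $A=0$. If ties are broken at random, the arrivals in (b) are allowed to depend on the schedules chosen so far.

\section{Proof of Theorem~\ref{thm:main}(a) via a Polyhedral Lyapunov Function}\label{sec:upper}
Fix a pooling list, normalized so that $\|\alpha_i\|_1=1$. Let $\kappa$ be the smallest positive entry of its vectors. Put $\eta_i=(\kappa/4)^i$ for $0\le i\le m$, and
\[
\eta=\eta_m,\quad w_i=(1+\eta_i)\alpha_i,\quad W(q)=\max_{1\le i\le m}w_i\cdot q.
\]
Taking $T=\{v\}$ shows that the list contains every unit vector. Hence $\|q\|\le W(q)$ for $q\ge0$. The key property of $W$ is that GMS serves every nearly maximal term at its full rate.

\begin{lemma}\label{lem:gap}
If $X$ is greedy for $q\ge0$ and $\alpha_i(X)<\rho(\alpha_i)$, then $w_i\cdot q\le(1-\eta)W(q)$.
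\end{lemma}
\begin{IEEEproof}
Let $x$ be the minimum of $q$ on $\supp\alpha_i$. We claim that $x\le W(q)/(1+\eta_{i-1})$. This is clear if $x=0$. Otherwise, $T=\{v:q_v\ge x\}$ contains $\supp\alpha_i$, and by~\eqref{eq:base}, $\alpha_i$ does not pool $T$. So some $\alpha_j$ with $j<i$ is supported in $T$, and $W(q)\ge(1+\eta_j)x\ge(1+\eta_{i-1})x$.

Since $\alpha_i$ puts weight at least $\kappa$ on a coordinate equal to $x$,
\begin{align*}
\alpha_i\cdot q&\le(1-\kappa)\|q\|+\kappa x\\
&\le\Big(1-\frac{\kappa\eta_{i-1}}{1+\eta_{i-1}}\Big)W(q)\le(1-2\eta_i)W(q).
\end{align*}
Finally, $(1+\eta_i)(1-2\eta_i)\le1-\eta$.
\end{IEEEproof}

We prove a bound in which old bursts are discounted, since this form is needed for random arrivals.

\begin{proposition}\label{prop:path}
Suppose the network has a pooling list. Let $\eps\in[0,1)$ and $\gamma=\eta\eps/(2n)$. For any arrivals and any vectors $\mu(t)\in(1-\eps)\Lambda$, define
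\[
b(t)=\max_{v}\max_{0\le r\le s\le t}\big\{A_v[r,s)-\mu_v[r,s)-\gamma(t-r)\big\}.
\]
Then GMS satisfies $\|Q(t)\|\le2(1+b(t))/\eta$ for every $t$.
\end{proposition}
\begin{IEEEproof}
Note that $b(t)\ge0$. Put $\delta=\eps/n$, and let
\[
R=\max_{0\le s\le t}\big\{W(Q(s))-\delta(t-s)\big\}\ge\|Q(t)\|.
\]
Let $s$ attain this maximum. If $s=0$ then $R\le0$, so assume $s>0$. Choose $i$ with $w_i\cdot Q(s)=W(Q(s))$. Let $r<s$ be the last slot with $\alpha_i(X(r))<\rho(\alpha_i)$. It exists because $X(0)=\emptyset$.

Put $\rho_i=\rho(w_i)$, so that $1/n\le\rho_i\le\|w_i\|_1\le2$. During $[r,s)$, the service weighted by $w_i$ is at least $\rho_i(s-r-1)$. The weighted arrivals are at most $(1-\eps)\rho_i(s-r)+2b(t)+2\gamma(t-r)$. By Lemma~\ref{lem:gap} at slot $r$,
\begin{align*}
W(Q(s))\le{}&(1-\eta)W(Q(r))+2+2b(t)\\
&+2\gamma(t-r)-\delta(s-r).
\end{align*}
Substitute $W(Q(s))=R+\delta(t-s)$ and $W(Q(r))\le R+\delta(t-r)$. Since $2\gamma=\eta\delta$, all terms in $\delta$ cancel, leaving $\eta R\le2+2b(t)$.
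\end{IEEEproof}

For $(B,0)$-admissible traffic, take $\eps=0$. Then $b(t)\le B$, which proves Theorem~\ref{thm:main}(a) with $C=2/\eta$.

\section{Proof of Theorem~\ref{thm:main}(b) via Refilling}\label{sec:lower}
If some links of $T$ have zero weight in every vector that pools $T$, the traffic can raise them to the level of the remaining links at no cost to those links. The raised links can then be used to refill another set. Going around a cycle of sets gains a little height, unless one vector pools all of them. In that case the whole cycle behaves like a single set, and may be part of a larger cycle.

We make this precise in three steps: (i) reducing the problem to a game on integer vectors, (ii) showing that cycles can be contracted, and (iii) showing that contraction ends either with unbounded growth or with a pooling list.

\medskip
\noindent\textbf{Part (i): A Game that Traffic Can Impose on GMS.}

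Throughout, $\cF$ is a nonempty family of nonempty subsets of $V$, and $D\ge0$ is an integer.

\begin{definition}
A \emph{$D$-play over $\cF$} is a sequence of states $g\in\mathbb{Z}^V$, with all coordinates at least $-D$, in which each step is of one of two kinds.
\begin{itemize}
\item A \emph{drop} replaces $g$ by some $g'\le g$.
\item An \emph{exchange} $(I,J)$ replaces $g$ by $g+\one_J-\one_I$. It requires a set $T\in\cF$ containing $\{v:g_v>0\}$ such that $J\subseteq T$ is a schedule, $I$ is a base of $T$, and
\begin{equation}\label{eq:block}
\{u\in I:g_u\ge g_v-D\}\text{ blocks }v\quad\forall v\in T\setminus I.
\end{equation}
\end{itemize}
\end{definition}
The state represents a lower bound on the lead of GMS's queues over those of a reference scheduler. In an exchange, GMS serves $I$ while the reference serves $J$.

\begin{lemma}[Simulation]\label{lem:sim}
Consider a $D$-play that starts at $0$. Let $(I_k,J_k)$ be its $k$th exchange, let $g^k$ be the state just before it, and put $P^k=(g^k)^++(D+1)\one_{I_k}$. For every tie-breaking rule there is a $(2D+1,0)$-admissible $A$ with $\OPT(A)\le2D+2$ such that, for each $k$, GMS has $Q(t)\ge g^k$ at some time
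\[
t\le k+\sum\nolimits_{j<k}\|P^{j+1}-P^j\|_1.
\]
\end{lemma}
\begin{IEEEproof}
We first show that no schedule other than $I=I_k$ is greedy for $P=P^k$. By~\eqref{eq:block}, each $v\notin I$ with $P_v>0$ is blocked by $\{u\in I:P_u>P_v\}$. Suppose $X\ne I$ is greedy for $P$, and let $x>0$ be the largest value of $P$ on $X\triangle I$. If some $v\in X\setminus I$ has $P_v=x$, then $v$ is blocked by a subset of $X$, which is impossible. Otherwise some $v\in I\setminus X$ has $P_v=x$. It is blocked by $\{u\in X:P_u\ge x\}\subseteq I$, which is also impossible.

We now define the arrivals, together with reference schedules $J(t)$. Let $A(0)=P^1$ and $J(0)=\emptyset$. Phase $1$ begins in slot $1$. In a slot $t$ of phase $k$:
\begin{itemize}
\item if $X(t)=I_k$, set $J(t)=J_k$ and $k'=k+1$;
\item otherwise, set $J(t)=X(t)$ and $k'=k$.
\end{itemize}
Then let $A(t)=(P^{k'}-Q(t)+\one_{X(t)})^+$, and assign slot $t+1$ to phase $k'$. If the play has a last exchange, stop all arrivals when its phase begins. Until then, $Q(t)\ge P^k\ge g^k$ throughout phase $k$.

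\emph{Duration.} Suppose $X(t)\neq I_k$ in phase $k$. Then $X(t)$ contains a link with $Q_v(t)>P^k_v$. Indeed, if $Q(t)$ and $P^k$ agreed on $X(t)$, then $Q(t)\ge P^k$ would make $X(t)$ greedy for $P^k$. Hence the excess $\|Q-P^k\|_1$ falls by at least one in this slot. The excess starts at zero and rises by at most $\|P^{j+1}-P^j\|_1$ when phase $j$ ends. So phase $k$ begins by the stated time.

\emph{Admissibility.} Let $z(0)=0$ and $z(t+1)=(z(t)+A(t)-\one_{J(t)})^+$. Then $Q(t+1)-z(t+1)$ equals
\[
\min\big\{Q(t+1),\ Q(t)-z(t)+\one_{J(t)}-\one_{X(t)}\big\}.
\]
Since $g^1\le0$ and $g^{k+1}\le g^k+\one_{J_k}-\one_{I_k}$, induction gives $Q(t)-z(t)\ge g^k$ in phase $k$. A coordinate $z_v$ can increase only if $A_v(t)>0$. In that case $Q_v(t+1)=P_v^{k'}$, so
\[
z_v(t+1)\le P_v^{k'}-g_v^{k'}\le2D+1.
\]
Thus $\|z(t)\|\le2D+1$ always, which gives admissibility with $\mu(t)=\one_{J(t)}$. Finally, consider the scheduler that serves the nonempty links of $J(t-1)$ in slot $t$. By induction its queue at time $t+1$ is $z(t)+A(t)\le z(t+1)+\one_V$. So $\OPT(A)\le2D+2$.
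\end{IEEEproof}

\medskip
\noindent\textbf{Part (ii): Contracting a Cycle.}

Let $\core(\cF)$ be the union of the supports of all vectors that pool every member of $\cF$. It is empty if there is no such vector.

\begin{lemma}\label{lem:core}
Let $L=\core(\cF)$.
\begin{enumerate}
\item[(a)] If $L\ne\emptyset$, some vector with support $L$ pools every member of $\cF$. If $\emptyset\ne\cF'\subseteq\cF$, then $L\subseteq\core(\cF')$.
\item[(b)] If $I$ is a base of a member of $\cF$, then $I\cap L$ blocks every $v\in L\setminus I$.
\item[(c)] Let $L\subseteq Y\subseteq\bigcap_{T\in\cF}T$. There are $K\ge0$ triples $(T_k,I_k,J_k)$, with $T_k\in\cF$, $I_k$ a base of $T_k$, and $J_k\subseteq Y$ a schedule, such that $\sum_{k=1}^K(\one_{J_k}-\one_{I_k})$ is at least $0$ on $L$ and at least $1$ on $Y\setminus L$.
\end{enumerate}
\end{lemma}
The proof, by linear programming duality, is in Appendix~\ref{app:core}.

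\begin{definition}
Let $\core(\cF)\subseteq R\subseteq\bigcap_{T\in\cF}T$. The pair $(R,\cF)$ is \emph{refillable} if there are $D$ and a polynomial $\phi$ with the following property. For every $T\in\cF$ and every integer $H\ge0$, some $D$-play over $\cF$ leads from $H\one_R$ to $H\one_T$, uses at most $\phi(H)$ exchanges, and keeps every coordinate in $R$ within $D$ of $H$.
\end{definition}
It is essential that $D$ does not depend on $H$.

\begin{lemma}[Contraction]\label{lem:merge}
Let $(R_1,\cF_1),\dots,(R_p,\cF_p)$ be refillable, where $p\ge1$, and put $R_{p+1}=R_1$. Suppose that for each $i$ some $T_i^*\in\cF_i$ contains $R_{i+1}$. Let $\cF=\bigcup_i\cF_i$ and $L=\core(\cF)$. Then $(L,\cF)$ is refillable.
\end{lemma}
\begin{IEEEproof}
Let $D$ work for all $p$ pairs, and put $Y=\bigcap_iR_i$. By Lemma~\ref{lem:core}(a), $L\subseteq Y$, and $Y$ lies in every member of $\cF$. Take the $K$ triples of Lemma~\ref{lem:core}(c), and assign each to one index $i$ with $T_k\in\cF_i$. Put $E=3K+2$ and $D'=2D+2E$. By Lemma~\ref{lem:core}(b):
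\begin{itemize}
\item[$(*)$] If the coordinates in $L$ differ by at most $D'$, then~\eqref{eq:block} holds with $D'$ for all $v\in L\setminus I$.
\end{itemize}

Fix $H$, and for $0\le h\le H$ let
\[
G_h=(H-h)\one_L+h\one_{R_1}.
\]
We construct a $D'$-play from $G_h$ to $G_{h+1}$ for each $h<H$. Put $h'=h+K+1$. For $S\supseteq Y$, call a state \emph{level on $S$} if it equals $(H-h)\one_L+h\one_S+e$, where $e$ vanishes outside $S$ and $\|e\|\le2K+1$. We use two operations.

\emph{Extension.} Let $g$ be level on $R_i$ and let $T\in\cF_i$. Take the given play from $h'\one_{R_i}$ to $h'\one_T$, and add to all its states the vector
\[
g-h'\one_{R_i}=(H-h)\one_L+e'.
\]
Here $e'$ vanishes outside $R_i$ and $\|e'\|\le E$. The new sequence starts at $g$. It ends at the state that equals $g$ on $R_i$, $h'$ on $T\setminus R_i$, and $0$ elsewhere.

This sequence is a $D'$-play. Its coordinates are at least $-D-E$. We changed only coordinates in $R_i$, which lies in every member of $\cF_i$. The coordinates in $L$ stay within $D+2K+1$ of $H$, so $(*)$ applies to them. Every other coordinate was raised by at most $E$ and no coordinate was lowered by more than $E$. So~\eqref{eq:block} holds with $D+2E$ for $v\notin L$.

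\emph{Exchange.} If $g$ is level on $T_k$, the exchange $(I_k,J_k)$ is allowed with parameter $D'$. For $v\in L$, use $(*)$. Any other $v\in T_k\setminus I_k$ is blocked by $I_k$ and has $g_v\le h+2K+1$, while $g_u\ge h-2K-1$ for all $u\in I_k$.

Starting at $G_h$, make two passes through $i=1,\dots,p$. At step $i$ of the first pass, extend from $R_i$ to $T_i^*$ and drop the coordinates outside $R_{i+1}$ to zero. This pass leaves the coordinates in $Y$ unchanged. Each link of $R_1\setminus Y$ is missing from some $R_i$, so it is dropped and later refilled. It ends the pass at height $h'$.

At step $i$ of the second pass, first process each triple assigned to $i$: extend to $T_k$, make the exchange $(I_k,J_k)$, and drop the coordinates outside $R_i$ to zero. Then extend to $T_i^*$ and drop the coordinates outside $R_{i+1}$ to zero.

An extension has no net effect on $R_i$, and the second pass has only $K$ exchanges outside extensions. So between operations, each coordinate in $Y$ is within $K$ of its value in $G_h$, and each other coordinate of the current set is within $K$ of $h'$. Hence the states are level as required. The coordinates outside $Y$ in the current set are at least $h+1$, so dropping them to zero is allowed. On $Y$, the net change is $\sum_k(\one_{J_k}-\one_{I_k})$. The final state is therefore at least $G_{h+1}$, and we drop to $G_{h+1}$.

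Concatenating these plays leads from $G_0=H\one_L$ to $G_H=H\one_{R_1}$. For $T\in\cF_i$, the given plays and drops then lead through $H\one_{T_1^*},H\one_{R_2},\dots,H\one_{R_i}$ to $H\one_T$. The coordinates in $L$ stay within $D'$ of $H$ throughout. We used $HK$ single exchanges and $O(H+1)$ of the given plays, each at a height of at most $H+K$. So the number of exchanges is bounded by a polynomial in $H$.
\end{IEEEproof}

\medskip
\noindent\textbf{Part (iii): A Pooling List or Unbounded Growth.}

\begin{proposition}\label{prop:alt}
If the network has no pooling list, then $(\emptyset,\cF)$ is refillable for some $\cF$.
\end{proposition}
\begin{IEEEproof}
We maintain a partition of the nonempty subsets of $V$ into classes $\cF$ for which $(\core(\cF),\cF)$ is refillable. Begin with the classes $\{T\}$. The pair $(T,\{T\})$ is refillable by the empty play, so Lemma~\ref{lem:merge} with $p=1$ shows that these classes qualify.

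For distinct classes, draw an arc $\cF\to\cF'$ if some member of $\cF$ contains $\core(\cF')$. While there is a directed cycle, replace its classes by their union and redraw the arcs. Lemma~\ref{lem:merge} preserves the invariant. The process ends with an acyclic digraph. Number its classes $\cF_1,\dots,\cF_m$ so that every arc leads to a larger index.

Suppose that all cores are nonempty. By Lemma~\ref{lem:core}(a), choose $\alpha_i$ with support $\core(\cF_i)$ that pools every member of $\cF_i$. Let $T\in\cF_i$. If $\supp\alpha_j\subseteq T$ and $j\ne i$, then $\cF_i\to\cF_j$ is an arc, so $j>i$. Thus $\alpha_i$ is the first vector supported in $T$, and it pools $T$. This is a pooling list, contrary to assumption. So some core is empty.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Proposition~\ref{prop:alt} gives $T\ne\emptyset$, $D$, and a polynomial $\phi$ such that, for every $H$, a $D$-play leads from $0$ to $H\one_T$ with $\nu\le\phi(H)$ exchanges. Put $B_0=2D+6$. Concatenate these plays for $H=1,2,\dots$, dropping to $0$ between them. Lemma~\ref{lem:sim} yields arrivals with $\OPT(A)\le B_0$ on which the queues of GMS are unbounded.

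For the second claim, let $\beta=\lfloor B/B_0\rfloor$. In the play for height $H$, multiply all states by $\beta$ and repeat each exchange $\beta$ times. The result is a $\beta(D+2)$-play from $0$ to $\beta H\one_T$, with coordinates at most $\beta\nu$. Apply Lemma~\ref{lem:sim} to it. Between repetitions of one exchange, $\|P^{j+1}-P^j\|_1\le n$. At the fewer than $\nu$ other indices, $\|P^{j+1}-P^j\|_1\le n\beta(\nu+D+3)$. Hence GMS reaches backlog at least $\beta H-1$ within $\beta\psi(H)$ slots, where the polynomial $\psi$ depends only on the network. The arrivals then stop.

This traffic has $\OPT(A)\le2\beta(D+2)+2\le B$. If $\eps\psi(H)\le1$, replacing $\mu$ by $(1-\eps)\mu$ increases its burst parameter by at most $\beta$, to at most $2\beta(D+2)+1+\beta\le B$. For small $\eps$ we can choose such an $H\ge2$ of order at least a fixed positive power of $1/\eps$, which gives the claim. For $\eps$ bounded away from zero, a single batch of $\lfloor B\rfloor$ packets suffices after decreasing $c$.
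\end{IEEEproof}

\begin{remark}
Cores can be computed by linear programming. The procedure in Proposition~\ref{prop:alt} therefore decides, in time exponential in $n$, whether GMS is competitive. It returns either a pooling list or an empty core, from which the bad traffic is built.
\end{remark}

\section{Upper Bound on the Average Queue Length}\label{sec:avg}
Let $\mathcal{H}_t$ be the history up to and including the choice of $X(t)$. The next theorem covers i.i.d.\ arrivals, and also rates that vary with time or react to the queues.

\begin{theorem}\label{thm:avg}
Suppose the network has Ordered Local Pooling. Let $\eps\in(0,1)$, and suppose that $\|A(t)\|\le a$ and $\mathbb{E}[A(t)\mid\mathcal{H}_t]\in(1-\eps)\Lambda$ for all $t$. There are $C,c>0$, depending only on the network and $a$, such that under GMS, for all $t$ and $x\ge0$,
\[
\mathbb{P}\{\|Q(t)\|>x\}\le Ce^{-c\eps x},\qquad\mathbb{E}\|Q(t)\|\le C/\eps.
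\]
\end{theorem}
The proof (Appendix~\ref{app:avg}) bounds the tail of $b(t)$ in Proposition~\ref{prop:path}. The order in $\eps$ is optimal. When i.i.d.\ arrivals approach a capacity constraint and their variance along its normal stays bounded away from zero, every policy has steady-state average queue length $\Omega(1/\eps)$~\cite{gs,es}.

\section{HD-FD Networks and Other Topologies}\label{sec:nets}
\subsection{Heterogeneous HD-FD Cells}
Consider an FD AP and $N$ users, each with a UL and a DL, and perfect self-interference cancellation. We treat two extensions of the model of~\cite{chen}.

\noindent\textbf{Single-channel cell.} A nonempty schedule is a single link or a \emph{compatible} pair of one UL and one DL. The compatibility relation is arbitrary. It may include the two links of an FD user, and the links of two different users who do not interfere with each other.

\noindent\textbf{Multi-channel cell.} There are $M$ channels, each given to at most one user, and each user gets at most one. An HD user may use its channel in one direction, and an FD user in both.

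\begin{proposition}\label{prop:cell}
A network has Ordered Local Pooling if every nonempty $T$ is pooled by a vector with support exactly $T$. This holds whenever all schedules have at most two links, and in particular in every single-channel cell. It also holds in every multi-channel cell.
\end{proposition}
\begin{IEEEproof}
List one such vector for each $T$, in nonincreasing order of $|T|$. The first vector supported in $T$ is then its own.

If schedules have at most two links, give $v\in T$ weight $1$ if it forms a schedule with another link of $T$, and weight $2$ otherwise. Every base of $T$ has weight $2$.

In a multi-channel cell, give $v\in T$ weight $1$ if it belongs to an FD user with both links in $T$, and weight $2$ otherwise. If $N_T$ users have a link in $T$, every base of $T$ has weight $2\min\{M,N_T\}$.
\end{IEEEproof}

\begin{remark}
For these lists, the proof of Lemma~\ref{lem:gap} always finds an earlier vector with strictly larger support. Vectors with supports of equal size may therefore share one value $\eta_i$. This gives $C\le2(8n)^n$ in Theorem~\ref{thm:main}(a) for both cells.
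\end{remark}

The AP does not see the UL queues, which is the obstacle that motivated H-GMS. Since our bounds hold on every sample path, the standard remedy of delayed reports applies directly. Suppose $\|A(t)\|\le a$ for an integer $a\ge1$. In \emph{polled GMS}, the AP polls one user at the end of each slot, in cyclic order. The user answers with one bit, saying whether it has at least $Na$ unreported packets. If so, $Na$ of them become reported. The AP runs GMS on the DL packets and the reported UL packets.

\begin{corollary}
In both cells, for arrivals bounded by $a$, polled GMS satisfies the bounds of Theorems~\ref{thm:main}(a) and~\ref{thm:avg}, with constants depending on the network and $a$.
\end{corollary}
\begin{IEEEproof}
By induction, a user has fewer than $Na$ unreported packets after each of its polls, and fewer than $2Na$ at all times. So in any interval, the reported arrivals exceed the true arrivals by at most $2Na$. Proposition~\ref{prop:path}, applied to the reported arrivals, gives $\|Q(t)\|\le2(1+b(t)+2Na)/\eta+2Na$.
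\end{IEEEproof}

\subsection{General Conflict Graphs}
A vertex order of a graph is \emph{perfect} if no induced path $v_1v_2v_3v_4$ has $v_1<v_2$ and $v_4<v_3$. Graphs with such an order include comparability graphs, cographs, chordal graphs, and complements of chordal graphs. Chv\'atal~\cite{chvatal} proved that in a perfectly ordered graph, the independent set obtained by scanning the vertices in order, and taking each vertex with no neighbor already taken, meets every maximal clique.

\begin{proposition}
If the complement of the conflict graph $G$ has a perfect order, the network has Ordered Local Pooling. This includes all chordal graphs (hence forests and interval graphs), cographs, and complements of comparability graphs.
\end{proposition}
\begin{IEEEproof}
Number the links $1,\dots,n$ in that order. List the vectors $\one_F$, for the nonempty cliques $F$ of $G$, by decreasing $\sum_{v\in F}2^{-v}$. The first clique $F$ inside $T$ is the one obtained by scanning $T$ in order. The order is still perfect on $T$, so by Chv\'atal's theorem $F$ meets every maximal independent set of $G[T]$. Since $\rho(\one_F)=1$, the vector $\one_F$ pools $T$.
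\end{IEEEproof}

\subsection{Local Pooling Is Not Enough}
\begin{proposition}\label{prop:c7}
The network whose conflict graph is the 7-cycle has Local Pooling and does not have Ordered Local Pooling. Thus GMS is throughput-optimal on it, but not competitive.
\end{proposition}
\begin{IEEEproof}
All maximal independent sets of the 7-cycle have three vertices, and its proper induced subgraphs are forests. So Local Pooling holds, as is known~\cite{birand}.

Label the links by $\mathbb{Z}_7$ and let $T_i=\mathbb{Z}_7\setminus\{i\}$. The bases of $T_0$ are $135$, $136$, $146$, $246$, and $25$. Equating their weights, and then rotating, shows that the vectors pooling $T_0$, $T_3$, and $T_4$ have the respective forms
\begin{gather*}
x\one_{\{1,2\}}+y\one_{\{5,6\}},\qquad x\one_{\{4,5\}}+y\one_{\{1,2\}},\\
x\one_{\{5,6\}}+y\one_{\{2,3\}}.
\end{gather*}
Suppose there is a pooling list. Let $\alpha$ be its first vector whose support is not all of $\mathbb{Z}_7$. Then $\alpha$ pools every $T_i$ that contains its support. After a rotation, $\alpha$ pools $T_0$. Its support then misses $3$ and $4$, so it also pools $T_3$ and $T_4$. Only the zero vector has all three forms, a contradiction.
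\end{IEEEproof}

The refilling mechanism is easy to see here. If GMS serves $25$ and $146$ while the traffic supplies $135$ and $246$, link $3$ gains a packet and no link loses one. Link $4$ can be raised in the same way. So links $1,2,5,6$ can refill $T_0$. Links $4,5,1,2$ can then refill $T_3$, and so on around the cycle.

\begin{remark}
Upgrading one node to FD can destroy competitiveness. Consider the links $1,2,3$ along a directed cycle $x\to a\to b\to x$, and the links $7,6,5,4$ along $x\to e\to d\to c\to x$. An HD node takes part in at most one active link. An FD node may have one incoming and one outgoing active link. If only $x$ is FD, the conflict graph is the 7-cycle.

If all nodes are HD, there is a pooling list. To see this, suppose the neighbors of $v$ form a clique and $G-v$ has a pooling list. Prefix that list with the cliques containing $v$, largest first. For $T\ni v$, the first of them inside $T$ consists of $v$ and its neighbors in $T$, and it meets every base of $T$. In the all-HD network we can remove links $2,1,3$ in this way. The remaining 4-cycle is covered by Proposition~\ref{prop:cell}.
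\end{remark}

\section{Conclusion}\label{sec:concl}
For single-hop networks with unit-rate links and fixed interference constraints, we showed that GMS has backlog within a constant factor of the optimum on all traffic exactly under Ordered Local Pooling. The condition is strictly stronger than Local Pooling. It gives $O(1/\eps)$ average queue length for bounded random arrivals, and it holds in heterogeneous HD-FD cells and on many conflict graphs. Several questions remain. We do not know whether Local Pooling alone gives $O(1/\eps)$ queues for i.i.d.\ arrivals, or whether the two conditions agree on perfect conflict graphs. We also do not know whether the competitive ratio in single-channel cells is polynomial in the number of users.

\appendices
\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
(a) If two vectors pool $T$, then each base of $T$ maximizes both over $\cS$, so their sum pools $T$. Summing finitely many vectors that pool every member of $\cF$ gives one with support $L$. The second claim is immediate from the definition.

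(b) Let $\alpha$ be the vector from (a). If $(I\cap L)\cup\{v\}$ were a schedule, its weight would exceed $\alpha(I)=\rho(\alpha)$.

(c) Let $\mathcal{C}$ be the finite set of restrictions to $Y$ of the vectors $\one_J-\one_I$, where $I$ is a base of a member of $\cF$ and $J\subseteq Y$ is a schedule. Fix $v\in Y\setminus L$. Suppose no nonnegative combination of $\mathcal{C}$ is at least $\one_{\{v\}}$. By Farkas' lemma, there is $\alpha\in\mathbb{R}_+^Y$ with $\alpha_v>0$ and $\alpha(J)\le\alpha(I\cap Y)$ for all such $I$ and $J$. Extended by zeros, $\alpha$ pools every member of $\cF$. Then $v\in L$, a contradiction.

So such a combination exists. Its coefficients can be taken rational, and hence integral after scaling up. Add these combinations over $v\in Y\setminus L$, and list each triple according to its multiplicity. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
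Apply Proposition~\ref{prop:path} with $\mu(t)=\mathbb{E}[A(t)\mid\mathcal{H}_t]$. For each $v$, the terms $A_v(t)-\mu_v(t)$ are martingale differences bounded by $a$. Let $\ell=\lceil\gamma^{-2}\rceil$, so that $1\le\gamma^2\ell\le2$.

Let $y\ge1$ and suppose $b(t)>y/\gamma$. Then there are $v$, $k\ge1$, and $r\le s\le t$ with $(k-1)\ell\le t-r<k\ell$ and
\[
A_v[r,s)-\mu_v[r,s)>(y+k-1)/\gamma.
\]
So the martingale of link $v$, started at time $\max\{0,t-k\ell\}$, exceeds $(y+k-1)/(2\gamma)$ in absolute value within $k\ell$ steps. By the maximal form of the Azuma--Hoeffding inequality, this has probability at most
\[
2\exp\Big(-\frac{(y+k-1)^2}{8\gamma^2k\ell a^2}\Big)\le2\exp\Big(-\frac{y+k-1}{16a^2}\Big),
\]
where we used $y+k-1\ge k$. Summing over $v$ and $k$ gives
\[
\mathbb{P}\{b(t)>y/\gamma\}\le C_1e^{-y/(16a^2)},
\]
with $C_1$ depending only on $n$ and $a$. After enlarging $C_1$, this holds for all real $y$. Since $\gamma=\eta\eps/(2n)$ and $\|Q(t)\|\le2(1+b(t))/\eta$, the tail bound follows. Integrating it bounds the mean. \hfill$\blacksquare$

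\end{document}
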